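\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\title{\bf Kernel Estimation of the Controllability Energy from a Single
Trajectory: The Exact Range of Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine exactly how much regularization is needed by the kernel estimator
of the controllability energy introduced by Bouvrie and Hamzi. The data may be
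a single stationary trajectory whose $\beta$-mixing coefficients are bounded by
an arbitrary sequence $b(k)\downarrow0$. With $m$ observations and
$r_m=\min_k\{k/m+b(k)\}$, the estimator is almost surely consistent for all such
trajectories if and only if its regularization parameter satisfies
$\lambda_m\to0$ and $\liminf\lambda_m/r_m>0$. No condition is placed on the
gramian or on the target. Outside this range, even convergence in probability
fails for a Markov chain on a compact subset of the line. The threshold is $1/m$
for independent data, $(\log m)/m$ under exponential mixing, and $m^{-a/(1+a)}$
when $b(k)=k^{-a}$. We also sharpen the finite sample error bound and apply the
result to invariant densities of ergodic stochastic differential equations.
\end{abstract}

\section{Introduction}
The data available about a nonlinear system often consist of one long run, in
which each observation depends on the preceding ones. This matters particularly
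for a controllability energy, which inverts a gramian and is therefore sensitive
to the directions that the system seldom explores. Regularization must make up
for what the run has missed. In this paper we find how much of it is required.

Bouvrie and Hamzi~\cite{BH} lift a randomly forced system into a reproducing
kernel Hilbert space (RKHS), define an energy $L_c$ from the gramian $W_c$ of its
invariant measure, and estimate it by a regularized empirical energy
$L_{c,m}^\lambda$. Their consistency theorem \cite[Section~4.2]{BH} assumes $m$
independent observations. It bounds the sample error by
$O(\lambda^{-4}m^{-1/2})$, and it states almost sure convergence when
$\lambda_m\to0$, $\lambda_m\gg\sqrt{(\log m)/m}$ and
\begin{equation}\label{eq:BH}
\sup_{x}\|W_c^\dagger(W_c^\dagger W_c)K_x\|<\infty .
\end{equation}
As we note in Section~\ref{sec:comments}, this last condition forces $W_c$ to have
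finite rank.

Related quadratic forms have been studied in support estimation~\cite{DRT} and as
leverage scores or inverse Christoffel functions~\cite{PBV}. For independent
data, operator Bernstein inequalities compare the regularized empirical and true
gramians once $\lambda$ exceeds a multiple of $(\log m)/m$~\cite{RCR}, and the
logarithm can be avoided in expected risk bounds for ridge regression~\cite{MR}.
The closest result we know is due to Hirshberg and Wager
\cite[Theorem~1]{HW}. Their minimax linear weights converge in probability to a
square integrable Riesz representer. Applied to the unit ball of an RKHS, this
gives convergence of $L_{c,m}^{\lambda}$ in probability at $\lambda=c/m$, for
independent data and targets of finite energy. For dependent data there are
sufficient conditions and error bounds for kernel methods and empirical
covariance operators (see e.g.~\cite{SHS,MKSK,KBVR}). We know of no
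characterization of the admissible regularization for the energy.

We give such a characterization for every rate of $\beta$-mixing, in
Theorem~\ref{thm:main}. If the mixing coefficients are bounded by $b(k)$, the
critical size of $\lambda_m$ is
\begin{equation}\label{eq:rm}
r_m=\min_{k\ge1}\Bigl\{\frac km+b(k)\Bigr\}.
\end{equation}
Any positive multiple of $r_m$ gives almost sure convergence,
without~\eqref{eq:BH} and whether the energy is finite or infinite. Any sequence
that is $o(r_m)$ along a subsequence fails for some Markov chain in the class.
To our knowledge, almost sure convergence at the threshold is new even for
independent data.

The proof starts from two known ideas: weighting the observations by the Riesz
representer, as in~\cite{HW}, and combining truncation with a coupling to
independent variables~\cite{Berbee,Rio}. Neither suffices at the threshold. The
expected number of coupling failures need not tend to zero, so we have to tolerate
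failures, with a representer that has only two moments. Also, the residual left by
the weights is too large, already for independent data, because of the law of the
iterated logarithm. We split this residual along the spectrum of $W_c$ and
control its main part with a later piece of the same trajectory.

\section{Kernels and Mixing Sequences: Background}
This section fixes notation and states the results we borrow.

\subsection{Reproducing Kernel Hilbert Spaces}
Let $\cX\subset\RR^d$ be closed, and let $K$ be a positive definite kernel on $\cX$
with real RKHS $\cH$. We write $K_x=K(x,\cdot)$, so that $f(x)=\scal f{K_x}$.

\begin{assumption}\label{ass:K}
$K$ is measurable, $\cH$ is separable, and $K(x,x)\le1$ for all $x$.
\end{assumption}

Thus $\sup_x|f(x)|\le\|f\|$. The bound $1$ is a normalization, since dividing $K$
and $\lambda$ by the same constant does not change the energy of any state. It is
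assumed in~\cite{BH} that, in addition, $\cX$ is compact, $K$ is locally Lipschitz
and $\cH$ is \emph{completely regular}: for every closed $F\subset\cX$ and
$x\notin F$, some $f\in\cH$ vanishes on $F$ but not at $x$ (see~\cite{DRT}). Our
positive results do not need these properties, and our counterexample has all of
them.

\begin{lemma}[{\cite[Lemma 2]{SZ}}]\label{lem:SZ}
Let $\xi_1,\dots,\xi_m$ be i.i.d.\ in a separable Hilbert space, with
$\|\xi_i\|\le M$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\Bigl\|\frac1m\sum_{i=1}^m\xi_i-\EE\xi_1\Bigr\|
\le\frac{2M\log(2/\delta)}m+\sqrt{\frac{2\,\EE\|\xi_1\|^2\log(2/\delta)}m}.
\]
\end{lemma}

\subsection{Mixing Sequences}
For random elements $Z,Y$, let $\beta(Z,Y)$ be the total variation distance
(supremum over events) between their joint law and the product of their laws. For a
stationary sequence $(x_i)_{i\in\mathbb Z}$ put
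$\beta(k)=\beta\bigl((x_i)_{i\le0},(x_i)_{i\ge k}\bigr)$. We fix a nonincreasing
sequence $b(k)\to0$, $k\ge1$.

\begin{assumption}\label{ass:mix}
The observations $x_1,x_2,\dots$ belong to a stationary sequence in $\cX$ with
marginal law $\mu$ and $\beta(k)\le b(k)$ for all $k\ge1$.
\end{assumption}

Such a sequence is ergodic, and $b\equiv0$ is the independent case. The numbers
\eqref{eq:rm} satisfy
\begin{equation}\label{eq:rprop}
r_m\to0,\qquad r_m\ge1/m,\qquad m'r_{m'}\le m\,r_m\quad(m'\le m).
\end{equation}

\begin{lemma}[{Berbee~\cite{Berbee}; see \cite[Chapter 5]{Rio}}]\label{lem:berbee}
Let $Z,Y$ take values in Polish spaces, and let $U$ be uniform on $[0,1]$ and
independent of $(Z,Y)$. There is a measurable $F$ such that $Y^*=F(Z,Y,U)$ has the
law of $Y$, is independent of $Z$, and satisfies $\PP(Y^*\ne Y)=\beta(Z,Y)$.
\end{lemma}

We also use Birkhoff's theorem for integrable functions with values in a separable
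Hilbert space, and the maximal ergodic inequality: for a stationary sequence
$Z_i\ge0$ and $z>0$,
\begin{equation}\label{eq:max}
\PP\Bigl(\sup_{m\ge1}\frac1m\sum_{i=1}^mZ_i>z\Bigr)\le\frac{\EE Z_1}{z}.
\end{equation}

\section{Empirical Gramians along a Trajectory}
We recall the gramians of~\cite{BH} and then prepare the averages by which we will
compare them.

\subsection{Gramians in RKHS}
The controllability gramian and its empirical version are
\[
W_c=\int K_y\otimes K_y\,d\mu(y),\qquad
W_{c,m}=\frac1m\sum_{i=1}^mK_{x_i}\otimes K_{x_i}.
\]
Let $\sigma_a$ be the positive eigenvalues of the trace class operator $W_c$, with
orthonormal eigenvectors $\phi_a$, and let $\cH_0=(\ker W_c)^\perp$ be the closed
span of the $\phi_a$. Then
\[
\int\phi_a\phi_{a'}\,d\mu=\sigma_a\delta_{aa'},\qquad \sum_a\phi_a(y)^2\le1 .
\]
Every element of $\ker W_c$ vanishes $\mu$-a.e. By separability, $K_y\in\cH_0$ for
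$\mu$-a.e.\ $y$, and so $W_{c,m}$ vanishes on $\ker W_c$ almost surely.

Write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. For $v\in L^2(\mu)$ and a finite
set $I$ of times, put
\[
Sv=\int v(y)K_y\,d\mu(y),\qquad \|v\|_I^2=\frac1{|I|}\sum_{i\in I}v(x_i)^2 .
\]
We denote the map $y\mapsto v(y)K_y$ by $vK$. Note that $S\phi_a=\sigma_a\phi_a$.

\subsection{Coupled Averages}
Let $(U_i)_{i\in\mathbb Z}$ be i.i.d.\ uniform variables independent of the
trajectory. Given a lag $k$, take $F$ from Lemma~\ref{lem:berbee} for
$Z=(x_t)_{t\le-k}$ and $Y=x_0$, and set
\[
x_i^*=F\bigl((x_{i+t})_{t\le-k},x_i,U_i\bigr).
\]
The sequence $(x_i,x_i^*)$ is stationary and $\PP(x_i^*\ne x_i)\le b(k)$. Moreover
$x_i^*$ has law $\mu$ and is independent of $(x_t,U_t)_{t\le i-k}$. Hence the $x_i^*$
are i.i.d.\ along each residue class modulo $k$. For an interval $I$ of integers and
a square integrable map $Y$ from $\cX$ to a separable Hilbert space, define
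\[
A_I(Y)=\frac1{|I|}\sum_{i\in I}Y(x_i^*)-\int Y\,d\mu,\qquad
\eta_I=\frac1{|I|}\sum_{i\in I}\one\{x_i^*\ne x_i\}.
\]

\begin{lemma}\label{lem:avg}
Suppose that $|I|\ge nk$ for an integer $n\ge1$.
\begin{itemize}
\item[(i)] $\EE\|A_I(Y)\|^2\le n^{-1}\int\|Y\|^2d\mu$.
\item[(ii)] If $Y$ is bounded, $z>0$ and $nz^2\ge2\int\|Y\|^2d\mu$, then
\[
\PP(\|A_I(Y)\|>z)\le\frac{64}{n^2z^4}
\Bigl(\frac1n\int\|Y\|^4d\mu+\iint\scal{Y(y)}{Y(y')}^2d\mu(y)d\mu(y')\Bigr).
\]
\item[(iii)] For all $v\in L^2(\mu)$, $T\ge0$ and $f\in\cH$,
\[
|\scal{Sv+A_I(vK)}f|\le\|v\|_I\|f\|_I+M_I(v,T)\|f\|,
\]
where $M_I(v,T)=T\eta_I+\int(|v|-T)_+d\mu+\bigl|A_I\bigl((|v|-T)_+\bigr)\bigr|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_n$ be i.i.d.\ with law $\mu$, put $\xi_i=Y(y_i)-\int Yd\mu$, and let
$\bar\xi$ be their average. Each residue class meets $I$ in at least $n$ points. So
$A_I(Y)$ is a convex combination of centered averages over $n$-element subsets of
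single classes, each distributed as $\bar\xi$. For every continuous convex
$\varphi\ge0$ it follows that
\begin{equation}\label{eq:cvx}
\EE\varphi(A_I(Y))\le\EE\varphi(\bar\xi).
\end{equation}
The choice $\varphi=\|\cdot\|^2$ gives (i).

For (ii), write
$Z=n\|\bar\xi\|^2=\frac1n\sum_i\|\xi_i\|^2+\frac1n\sum_{i\ne i'}\scal{\xi_i}{\xi_{i'}}$.
The two sums are uncorrelated. Centering $\scal{Y(y)}{Y(y')}$ in both variables is
an orthogonal projection in $L^2(\mu\otimes\mu)$. Therefore
\[
\operatorname{Var}Z\le\frac{16}n\int\|Y\|^4d\mu
+2\iint\scal{Y(y)}{Y(y')}^2d\mu(y)d\mu(y').
\]
Take $\varphi(w)=(n\|w\|^2-\int\|Y\|^2d\mu)_+^2$ in~\eqref{eq:cvx}. Since
$\EE Z\le\int\|Y\|^2d\mu$, we have $\EE\varphi(\bar\xi)\le\operatorname{Var}Z$. Since
$\varphi(w)\ge n^2z^4/4$ for $\|w\|>z$, Markov's inequality gives (ii).

In (iii), the inner product equals $|I|^{-1}\sum_{i\in I}v(x_i^*)f(x_i^*)$. Apply
Cauchy--Schwarz to the terms with $x_i^*=x_i$. In the others use $|f|\le\|f\|$ and
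$|v|\le T+(|v|-T)_+$.
\end{proof}

\section{The Controllability Energy in RKHS}

\subsection{Energy Functions}
\begin{definition}[\cite{BH}]
For $h\in\cH$ and $\lambda>0$, the kernel controllability energy, its regularization
and its estimator are
\begin{gather*}
L_c(h)=\frac12\sum_a\frac{\scal h{\phi_a}^2}{\sigma_a}\in[0,\infty],\qquad
L_c^\lambda(h)=\tfrac12\scal{(W_c+\lambda)^{-2}W_ch}h,\\
L_{c,m}^\lambda(h)=\tfrac12\scal{(W_{c,m}+\lambda)^{-2}W_{c,m}h}h .
\end{gather*}
The energies of a state $x$ are those of $h=K_x$.
\end{definition}

The series equals $\frac12\scal{W_c^\dagger(W_c^\dagger W_c)h}h$ whenever the latter
is defined; the factor $\frac12$ is the one used in the consistency proof
of~\cite{BH}. Almost surely, all three quantities depend only on the projection of
$h$ onto $\cH_0$. If $h\in\cH_0$ has finite energy, its \emph{Riesz representer}
$g=\sum_a\sigma_a^{-1}\scal h{\phi_a}\phi_a$ is defined in $L^2(\mu)$ and satisfies
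\begin{equation}\label{eq:riesz}
h=Sg,\qquad \|g\|_\mu^2=2L_c(h).
\end{equation}

\subsection{Consistency}
We first show that a fixed vector of small energy is, with high probability,
controlled by a piece of the trajectory. It is essential that the failure
probability be linear in the energy.

\begin{lemma}\label{lem:weak}
Let $\eps,s>0$, suppose $b(k)\le s^2$, and let $J$ be an interval with $|J|\ge nk$
for an integer $n\ge1$. For each $v\in L^2(\mu)$, the event
\[
|\scal{Sv}f|\le\eps\|f\|_J+4\eps s\|f\|\quad\text{for all }f\in\cH
\]
fails with probability at most $2\eps^{-2}\bigl(1+(ns^2)^{-1}\bigr)\|v\|_\mu^2$.
\end{lemma}

\begin{proof}
We may assume $e=\|v\|_\mu^2>0$. Put $T=e/(\eps s)$, so that
$\int(|v|-T)_+d\mu\le e/T=\eps s$. By Markov's inequality, each of the events
$\|v\|_J>\eps$ and $T\eta_J>\eps s$ has probability at most $e/\eps^2$. By
Lemma~\ref{lem:avg}(i), each of $\|A_J(vK)\|$ and $|A_J((|v|-T)_+)|$ exceeds $\eps s$
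with probability at most $e/(n\eps^2s^2)$. Outside these four events,
Lemma~\ref{lem:avg}(iii) gives the inequality.
\end{proof}

The next theorem is our main result. Parts (i)--(iii) strengthen the corresponding
parts of the theorem in~\cite{BH}, and part (iv) is the converse of (iii).

\begin{theorem}\label{thm:main}
In (i)--(iii), let Assumptions~\ref{ass:K} and~\ref{ass:mix} hold and let $h\in\cH$.
\begin{itemize}
\item[(i)] For all $\lambda>0$ and $1\le k\le m$,
\[
\EE\bigl|L_{c,m}^\lambda(h)-L_c^\lambda(h)\bigr|
\le\frac{\|h\|^2}\lambda\Bigl(\sqrt{\frac k{m\lambda}}+\frac{2b(k)}\lambda\Bigr).
\]
For independent observations and $\delta\in(0,1)$, with probability at least
$1-\delta$,
\[
\bigl|L_{c,m}^\lambda(h)-L_c^\lambda(h)\bigr|
\le\frac{\|h\|^2}{\lambda^{3/2}\sqrt m}\log^{1/2}\frac2\delta .
\]
\item[(ii)] $L_c^\lambda(h)$ increases to $L_c(h)\in[0,\infty]$ as
$\lambda\downarrow0$.
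\item[(iii)] With probability one, $L_{c,m}^{\lambda_m}(h)\to L_c(h)$ in $[0,\infty]$
simultaneously for all positive sequences such that
\begin{equation}\label{eq:range}
\lambda_m\to0\qquad\text{and}\qquad\liminf_{m\to\infty}\frac{\lambda_m}{r_m}>0 .
\end{equation}
\item[(iv)] Let $(\lambda_m)$ be a deterministic positive sequence
violating~\eqref{eq:range}. Then there are a compact set $\cX\subset\RR$, a Lipschitz
kernel satisfying Assumption~\ref{ass:K} with completely regular RKHS, a Markov chain
satisfying Assumption~\ref{ass:mix}, and a state $x_*$ of finite energy, such that
$L_{c,m}^{\lambda_m}(x_*)$ does not converge to $L_c(x_*)$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
By homogeneity take $\|h\|=1$. Put $f=(W_c+\lambda)^{-1}h$ and $u=(W_c-W_{c,m})f$.
Since $\sigma/(\sigma+\lambda)^2\le1/(4\lambda)$, we have
$\|f\|_\mu^2\le1/(4\lambda)$, and both regularized energies lie in
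$[0,1/(8\lambda)]$. Also $\|f\|\le1/\lambda$. With $R=(W_{c,m}+\lambda)^{-1}$ we have
$Rh=f+Ru$, and expanding $\scal{W_{c,m}Rh}{Rh}$ gives
\[
2\bigl(L_{c,m}^\lambda(h)-L_c^\lambda(h)\bigr)
=\scal{2W_{c,m}Ru-u}f+\scal{W_{c,m}Ru}{Ru}.
\]
The spectrum of $W_{c,m}R$ lies in $[0,1]$, so the right side is at most
$\|u\|/\lambda+\|u\|^2/(4\lambda)$ in absolute value. Using this for $\|u\|\le1$, and
the bound $1/(8\lambda)$ otherwise, we obtain
\begin{equation}\label{eq:det}
\bigl|L_{c,m}^\lambda(h)-L_c^\lambda(h)\bigr|\le\lambda^{-1}\min\{\|u\|,1/8\}.
\end{equation}
For $I=\{1,\dots,m\}$ we have $\|u\|\le\|A_I(fK)\|+2\eta_I\|f\|$.
Lemma~\ref{lem:avg}(i) with $n=\lfloor m/k\rfloor\ge m/(2k)$ now gives the first
bound. For independent data put $\tau^2=\log(2/\delta)/(m\lambda)$.
Lemma~\ref{lem:SZ} gives $\|u\|\le2\tau^2+\tau/\sqrt2$ with probability at least
$1-\delta$. This is at most $\tau$ when $\tau\le1/8$, so the minimum
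in~\eqref{eq:det} is at most $\tau$ in all cases. Part (ii) is monotone convergence in
$2L_c^\lambda(h)=\sum_a\sigma_a(\sigma_a+\lambda)^{-2}\scal h{\phi_a}^2$.
\end{proof}

\begin{proof}[Proof of (iii)]
By Birkhoff's theorem, $W_{c,m}\to W_c$ almost surely in Hilbert--Schmidt norm. The
estimator is nonincreasing in $\lambda$. Hence, whenever $\lambda_m\to0$, we have
$\liminf_mL_{c,m}^{\lambda_m}(h)\ge L_c^\lambda(h)$ for every $\lambda>0$, and by (ii)
the lower limit is at least $L_c(h)$. It remains to bound the upper limit when
$L_c(h)<\infty$. We may assume $h\in\cH_0$, and we take $g$ from~\eqref{eq:riesz}.

\smallskip\noindent\emph{Step 1: scales and truncation.}
Fix $\eps\in(0,1)$. Constants $C$ may depend on $\eps$ and $\|g\|_\mu$, and the index
$j$ is always taken sufficiently large. Let
\[
m_j=\lceil(1+\eps)^j\rceil,\qquad I_j=\{1,\dots,m_j\},\qquad
J_j=\{m_{j+1}+1,\dots,m_{j+2}\}.
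\]
Both $|J_j|$ and the gap between $I_j$ and $J_j$ are at least $\eps m_j/2$. The letter
$s$ will range over $\{1,\frac12,\frac14,\dots\}$, so that $\sum_{s\le z}s\le2z$ and
$\sum_{s\le z}s^2\le2z^2$. Define $s_j$, $k(s)$, $n_j$ and $q_j$ by
\[
\frac{s_j^2}4<r_{m_j}\le s_j^2,\qquad k(s)=\min\{k:b(k)\le s^2\},\qquad
n_j=\Bigl\lfloor\frac{m_j}{k(s_j)}\Bigr\rfloor,\qquad q_j=\frac1{n_js_j^2}.
\]
Then $s_j\to0$. A minimizer $k$ in the definition of $r_{m_j}$ has $b(k)\le s_j^2$ and
$k\le m_js_j^2$. Thus $k(s_j)\le m_js_j^2$, whence $n_j\ge s_j^{-2}$ and $q_j\le1$.
If $j_0$ is the first index with $s_{j_0}=s$, then every $j$ with $s_j=s$ has
$q_j\le2k(s)/(m_js^2)\le2m_{j_0}/m_j$. Consequently
\begin{equation}\label{eq:q}
\sum_{j:\,s_j=s}\sqrt{q_j}\le C\quad\text{for every }s .
\end{equation}
At scale $s$ we use the coupling with lag $k(s)$. In any statement involving $j$, we
write $s$ for $s_j$.

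Put $g_s=g\one\{|g|\le1/s\}$ and $w_s=s\int|g_s|^3d\mu$. Then
\begin{equation}\label{eq:trunc}
\sum_sw_s\le2\|g\|_\mu^2,\qquad s^2\!\int g_s^4\,d\mu\le w_s,\qquad
\|h-Sg_s\|\le s\!\int_{|g|>1/s}g^2d\mu=o(s).
\end{equation}
We will twice use the following observation. Suppose that maps $Y_s$ satisfy
\begin{equation}\label{eq:Y}
\|Y_s\|\le|g_s|,\qquad \lim_{s\to0}\int\|Y_s\|^2d\mu=0,\qquad
\iint\scal{Y_s(y)}{Y_s(y')}^2d\mu(y)d\mu(y')\le w_s .
\end{equation}
Lemma~\ref{lem:avg}(ii) with $z=\eps s$ then gives
$\PP(\|A_{I_j}(Y_s)\|>\eps s)\le Cq_j^2w_s$. By \eqref{eq:q} and~\eqref{eq:trunc}
this is summable in $j$. So, almost surely, $\|A_{I_j}(Y_s)\|\le\eps s$ for all
large $j$.

\smallskip\noindent\emph{Step 2: failures of the coupling.}
Let $\psi(T)=\int(|g|-T)_+d\mu$ and $T_s=\min\{T\ge0:\psi(T)\le\eps s\}$. As $\psi$ is
continuous and decreases to zero,
\[
\sum_s\eps s\,T_s=\int_0^\infty\sum_{s:\,\eps s<\psi(T)}\eps s\;dT
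\le2\int_0^\infty\psi(T)\,dT=\|g\|_\mu^2 .
\]
By~\eqref{eq:max},
$\PP(\sup_mT_s\eta_{\{1,\dots,m\}}>\eps s)\le sT_s/\eps$, which is therefore summable
in $s$. Next, $Y_s=(|g_s|-T_s)_+$ has $\int Y_sd\mu\le\eps s$, and
\[
\Bigl(\int Y_s^2d\mu\Bigr)^2\le\int Y_s\,d\mu\int Y_s^3d\mu\le w_s .
\]
So $Y_s$ satisfies~\eqref{eq:Y}. By Borel--Cantelli, almost surely,
\begin{equation}\label{eq:mismatch}
M_{I_j}(g_s,T_s)\le3\eps s\quad\text{for all large }j .
\end{equation}

\smallskip\noindent\emph{Step 3: the residual on small eigenvalues.}
Let $\zeta_j=A_{I_j}(g_sK)$, which lies in $\cH_0$ almost surely. Let $P_s$ and $Q_s$
be the orthogonal projections onto the closed spans of $\{\phi_a:\sigma_a\le s^2\}$
and $\{\phi_a:\sigma_a>s^2\}$. Take $Y_s(y)=g_s(y)P_sK_y$. Since $P_s\to0$ strongly,
$\int\|Y_s\|^2d\mu\to0$ by dominated convergence. By symmetry and
$2g_s(y)^2g_s(y')^2\le g_s(y)^4+g_s(y')^4$,
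\[
\iint\scal{Y_s(y)}{Y_s(y')}^2d\mu(y)d\mu(y')
\le\int g_s(y)^4\scal{W_cP_sK_y}{P_sK_y}\,d\mu(y)\le s^2\!\int g_s^4d\mu\le w_s .
\]
Thus~\eqref{eq:Y} holds and, almost surely,
\begin{equation}\label{eq:low}
\|P_s\zeta_j\|\le\eps s\quad\text{for all large }j .
\end{equation}

\smallskip\noindent\emph{Step 4: the residual on large eigenvalues.}
We have $Q_s\zeta_j=Sv_j$, where
$v_j=\sum_{\sigma_a>s^2}\sigma_a^{-1}\scal{\zeta_j}{\phi_a}\phi_a$. Applying
Lemma~\ref{lem:avg}(i) to each function $g_s\phi_a$ gives
\[
\EE\|v_j\|_\mu^2\le q_jw_s',\qquad
w_s'=\sum_{a:\,\sigma_a>s^2}\frac{s^2}{\sigma_a}\int g^2\phi_a^2\,d\mu .
\]
Summing over $s$ first, we find
$\sum_sw_s'\le2\int g^2\sum_a\phi_a^2\,d\mu\le2\|g\|_\mu^2$. Let $B_j$ be the event
that the following statement fails:
\begin{equation}\label{eq:high}
|\scal{Q_s\zeta_j}f|\le\eps\|f\|_{J_j}+4\eps s\|f\|\quad\text{for all }f\in\cH .
\end{equation}
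This event depends only on $\zeta_j$ and $(x_i)_{i\in J_j}$. The vector $\zeta_j$ is a
function of $(x_i,U_i)_{i\le m_j}$, and the gap between $I_j$ and $J_j$ exceeds
$k(s)$. Hence the joint law of $\zeta_j$ and $(x_i)_{i\in J_j}$ is within $s^2$ of the
product law in total variation. Under the product law, we condition on $\zeta_j$ and
apply Lemma~\ref{lem:weak} with $n=\lfloor|J_j|/k(s)\rfloor\ge\eps/(4s^2)$. This
yields
\[
\PP(B_j)\le s^2+Cq_jw_s' .
\]
On the other hand, $B_j$ implies $\|\zeta_j\|>4\eps s$, so $\PP(B_j)\le Cq_j$ by
Lemma~\ref{lem:avg}(i). Together these bounds give
\[
\PP(B_j)\le Cq_jw_s'+\min\{s^2,Cq_j\}\le C\sqrt{q_j}\,(w_s'+s),
\]
which is summable by~\eqref{eq:q}. So, almost surely, \eqref{eq:high} holds for all
large $j$.

\smallskip\noindent\emph{Step 5: conclusion.}
Decompose
\[
h=(h-Sg_s)+(Sg_s+\zeta_j)-P_s\zeta_j-Q_s\zeta_j .
\]
Birkhoff's theorem gives $\|g_s\|_{I_j}\le\|g\|_{I_j}\to\|g\|_\mu$. We bound the first
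term by~\eqref{eq:trunc}, the second by Lemma~\ref{lem:avg}(iii)
and~\eqref{eq:mismatch}, and the last two by \eqref{eq:low} and~\eqref{eq:high}.
Almost surely, for all large $j$ and all $f\in\cH$,
\begin{equation}\label{eq:key}
|\scal hf|\le(\|g\|_\mu+\eps)\|f\|_{I_j}+\eps\|f\|_{J_j}+9\eps s\|f\| .
\end{equation}
Now let $m_{j+2}\le m<m_{j+3}$, $\theta=m/m_j$, $c>0$ and $\lambda\ge cr_m$. Take
$f=(W_{c,m}+\lambda)^{-1}h$, and put
\[
G=\scal hf=\frac1m\sum_{i=1}^mf(x_i)^2+\lambda\|f\|^2\ \ge\ 2L_{c,m}^\lambda(h).
\]
Then $\|f\|_{I_j}^2\le\theta G$ and $\|f\|_{J_j}^2\le2\theta G/\eps$.
By~\eqref{eq:rprop}, $s^2\le4r_{m_j}\le4\theta r_m$, so $s^2\|f\|^2\le4\theta G/c$.
Substitution in~\eqref{eq:key} gives
\[
\sqrt G\le\sqrt\theta\,\bigl(\|g\|_\mu+\eps+\sqrt{2\eps}+18\eps/\sqrt c\bigr).
\]
Here $\limsup\theta\le(1+\eps)^3$. Letting $\eps\to0$ along a sequence, we conclude
that almost surely, for every $c>0$,
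\[
\limsup_{m\to\infty}\ \sup_{\lambda\ge cr_m}L_{c,m}^\lambda(h)
\le\tfrac12\|g\|_\mu^2=L_c(h).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iv)]
If $\lambda_m\not\to0$, take a one-point space with $K=1$. There $L_c=\frac12$ and
$L_{c,m}^\lambda=\frac12(1+\lambda)^{-2}$.

Suppose now that $\liminf\lambda_m/r_m=0$. It is enough to find an example with
$K(x,x)\le2$, because halving $K$ has the same effect as doubling $\lambda$. Choose
$m_1<m_2<\cdots$ such that $\rho_j=r_{m_j}$ satisfies
\[
\rho_1\le\tfrac14,\qquad \rho_{j+1}\le\rho_j/2,\qquad\lambda_{m_j}\le32^{-j}\rho_j,
\]
and set
\[
\ell_j=\lceil m_j\rho_j/2\rceil,\qquad p_j=\frac1{24m_j},\qquad
\tau_j=\sqrt{m_j\lambda_{m_j}/\ell_j}\le2^{-j}.
\]
Since $m_j\rho_j\ge1$, we have $\ell_j\le\frac32m_j\rho_j\le m_j/2$ and
$\rho_j/48\le p_j\ell_j\le\rho_j/16$. Let $z_{j,i}=2^{-j}(1+i/(2\ell_j))$ for
$1\le i\le\ell_j$, and define the \emph{clusters}
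$C_j^\pm=\{\pm z_{j,i}:1\le i\le\ell_j\}$. The compact state space $\cX$ consists of
these clusters, the point $0$, and the isolated point $x_*=1$. The estimator will fail
when the trajectory visits $C_j^-$ but misses $C_j^+$.

\smallskip\noindent\emph{The chain.}
Draw i.i.d.\ labels $\omega_u\in\mathbb Z$, $u\in\mathbb Z$, with
$\PP(\omega_u=j)=\PP(\omega_u=-j)=p_j$ for $j\ge1$ and the remaining mass at $0$. Put
$\ell_0=1$. The label drawn at time $u$ is \emph{alive} at the times
$u\le t<u+\ell_{|\omega_u|}$. The expected number of nonzero labels alive at a given
time is $2\sum_jp_j\ell_j\le1/16$. At time $t$, select the living label that dies
last, taking the oldest in case of a tie. If it is $0$, let $x_t=0$. If it is $\pm j$
and was drawn at time $u$, let $x_t=\pm z_{j,u+\ell_j-t}$. The label selected at time
$t+1$ is either the one selected at time $t$ or the new one, and $x_{t+1}$ is a
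function of $(x_t,\omega_{t+1})$. So $(x_t)$ is a stationary Markov chain.

Redraw independently all labels at times $u\le0$. This produces a copy of
$(x_t)_{t\ge k}$ independent of $(x_t)_{t\le0}$. The copy agrees with the original
unless an old or a new label from a time $u\le0$ is alive at time $k$. Therefore
$\beta(k)\le4\sum_{j:\,\ell_j>k}p_j\ell_j$. If this sum is empty, then $\beta(k)=0$.
Otherwise let $j$ be its first index, so that $\beta(k)\le\rho_j/2$. Since
$k<m_j\rho_j/2$, we have $b(k)\ge\rho_j-k/m_j>\rho_j/2$. Thus
Assumption~\ref{ass:mix} holds.

A nonzero label is selected throughout its life if no other nonzero label is alive at
its last living time. Given the label, this has probability at least $15/16$. Hence
\[
\mu_j:=\mu(C_j^+)\ge p_j\ell_j/2\ge\rho_j/96 .
\]
Also $\mu(\{0\})\ge15/16$.

\smallskip\noindent\emph{The kernel.}
Take orthonormal vectors $e_0,e_1,\dots$ and $e_z'$, $z\in\cX\setminus\{0\}$. Define
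$\Phi(0)=e_0$ and
\[
\Phi(z)=e_0+2^{-j}\bigl(e_j+\ell_j^{-1/2}e_z'\bigr)\ \ (z\in C_j^+),\qquad
\Phi(z)=e_0+\tau_j\bigl(e_j+\ell_j^{-1/2}e_z'\bigr)\ \ (z\in C_j^-).
\]
Let $g=2^{-j}\mu_j^{-1/2}$ on $C_j^+$ and $g=0$ elsewhere, so that
$\|g\|_\mu^2=1/3$. Put
\[
h=\int g\Phi\,d\mu,\qquad\Phi(x_*)=h+e_{x_*}',\qquad K(x,y)=\scal{\Phi(x)}{\Phi(y)}.
\]
Then $K(x,x)\le3/2$. The closed span of the features is isometric to $\cH$ and reduces
both gramians, so energies can be computed in the ambient space. Both gramians
annihilate $e_{x_*}'$. Hence $x_*$ has the same energies as $h$, and $L_c(x_*)\le1/6$
by Bessel's inequality.

Let $y\ne x_*$. For $z,z'$ in the same cluster $C_j^\pm$ we have
$|K(z,y)-K(z',y)|\le4^{-j}/\ell_j\le|z-z'|$. Moreover
$|K(z,y)-K(0,y)|\le2\cdot4^{-j}$, and $z$ is at distance at least $2^{-j-2}$ from every
point outside its cluster. So the functions $K(\cdot,y)$ are uniformly Lipschitz on
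$\cX\setminus\{x_*\}$. On that set $K(\cdot,x_*)=\int g(y)K(\cdot,y)d\mu(y)$ is
Lipschitz too. As $x_*$ is isolated, $K$ is Lipschitz.

The vector $e_{x_*}'$ represents the indicator of $x_*$. Up to a scalar factor and the
value at $x_*$, the vectors $e_z'$ and $e_0$ represent the indicator of $z$ and the
constant function. So $\cH$ contains the constants and the indicators of all nonzero
points. A closed set omitting $0$ is finite, and therefore $\cH$ is completely
regular.

\smallskip\noindent\emph{Failure of consistency.}
Fix $j$, and write $m,\ell,p,\tau,\lambda$ for $m_j,\ell_j,p_j,\tau_j,\lambda_{m_j}$.
For $1\le u\le m/2$, consider the event that $\omega_u=-j$, that no other label $\pm j$
is drawn in $(-m,m]$, and that no other nonzero label is alive at time $u+\ell-1$.
These events are disjoint, and each has probability at least
$p(1-4mp-\frac1{16})\ge p/2$. On each of them, $x_1,\dots,x_m$ visits every point of
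$C_j^-$ exactly once and avoids $C_j^+$. By ergodicity, the probability that $0$ is
visited at least $m/2\ge\ell$ times tends to one. For large $j$, all these properties
of the sample therefore hold together with probability at least $1/100$.

On that event let $f=(W_{c,m}+\lambda)^{-1}h$, and write $f(z)=\scal f{\Phi(z)}$. For
$z\in C_j^-$, the $e_z'$-coordinate of $(W_{c,m}+\lambda)f=h$ reads
$\tau\ell^{-1/2}f(z)/m+\lambda\scal f{e_z'}=0$. Since $\tau^2=m\lambda/\ell$, it
follows that
\[
(1+\ell^{-2})f(z)=f(0)+\tau\scal f{e_j}.
\]
So $f$ takes a single value $\alpha$ on $C_j^-$. The $e_j$-coordinate reads
$\tau\ell\alpha/m+\lambda\scal f{e_j}=4^{-j}\sqrt{\mu_j}$. Eliminating $\scal f{e_j}$
gives
\[
(2+\ell^{-2})\alpha-f(0)=4^{-j}\tau\sqrt{\mu_j}/\lambda .
\]
By Cauchy--Schwarz,
\[
2L_{c,m}^\lambda(x_*)=\frac1m\sum_{i=1}^mf(x_i)^2
\ge\frac\ell m\bigl(\alpha^2+f(0)^2\bigr)
\ge\frac{16^{-j}\mu_j}{10\lambda}\ge\frac{2^j}{960}.
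\]
The estimates are thus not even bounded in probability.
\end{proof}

\subsection{Comments on the Hypotheses and the Thresholds}\label{sec:comments}
Minimizing in~\eqref{eq:rm} gives the following thresholds, for any $a>0$.
\[
\begin{array}{c|ccc}
b(k)&0&e^{-ak}&k^{-a}\\\hline
\text{order of }r_m&1/m&(\log m)/m&m^{-a/(1+a)}
\end{array}
\]
A logarithm is therefore unnecessary for independent data and unavoidable for the
class of exponentially mixing Markov chains. Necessity refers to the class: an
individual system may tolerate less regularization. The null set in (iii) may depend
on $h$ but not on the sequence, so $\lambda_m$ may be chosen from the data within the
range~\eqref{eq:range}.

Removing~\eqref{eq:BH} widens the scope of the theorem considerably. Indeed,
\[
\int\|W_c^\dagger(W_c^\dagger W_c)K_x\|^2d\mu(x)
=\sum_a\sigma_a^{-2}\int\phi_a^2\,d\mu=\sum_a\sigma_a^{-1},
\]
and $\sigma_a\le1$, so \eqref{eq:BH} implies that $\cH_0$ is finite dimensional. For a
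continuous kernel, $K_x\in\cH_0$ at every point of the support of $\mu$. Under complete
regularity these vectors are linearly independent. In the setting of~\cite{BH},
condition~\eqref{eq:BH} thus holds only for finitely supported invariant measures.

For independent data, part (i) replaces $\lambda^{-4}$ by $\lambda^{-3/2}$, and this
exponent is optimal. Take two states with orthonormal features, and give one of them,
$x$, the mass $p=\lambda/2\le1/2$. If $\hat p$ is its empirical frequency, then
$L_{c,m}^\lambda(x)=\frac12\hat p/(\hat p+\lambda)^2$. By the delta method,
$\sqrt m\,(L_{c,m}^\lambda(x)-L_c^\lambda(x))$ is asymptotically normal with standard
deviation $\frac2{27}\lambda^{-2}\sqrt{p(1-p)}\ge\lambda^{-3/2}/27$.

\section{Invariant Densities of Ergodic SDEs}
Consider a stationary Markov solution of a stochastic differential equation on
$\RR^d$, observed at equally spaced times. Suppose that its transition probabilities
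$P^k(x,\cdot)$ converge in total variation to the invariant measure $\mu$, and that
$\mu$ has a continuous positive density $\rho_\infty$. By the Markov property,
\[
\beta(k)=\int\|P^k(x,\cdot)-\mu\|_{TV}\,d\mu(x)\to0,
\]
so Assumption~\ref{ass:mix} holds with $b=\beta$. Let $K$ satisfy
Assumption~\ref{ass:K}, with $\cH$ a dense subspace of $C_0(\RR^d)$. The kernel
$e^{-|x-y|}$ is an example.

\begin{corollary}
Let $(\lambda_m)$ satisfy~\eqref{eq:range}. For each ball $B\subset\RR^d$, with
$h_B=\int_BK_y\,dy$, and for each $x\in\RR^d$, almost surely
\[
2L_{c,m}^{\lambda_m}(h_B)\to\int_B\frac{dy}{\rho_\infty(y)},\qquad
L_{c,m}^{\lambda_m}(x)\to\infty .
\]
The same holds for a nonstationary solution if the law of $x_1$ has a density.
\end{corollary}

\begin{proof}
Since $\cH$ is dense in $L^2(\mu)$, the functions $\phi_a/\sqrt{\sigma_a}$ form an
orthonormal basis of that space. We have $h_B=Sg$ for $g=\one_B/\rho_\infty$, so
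Parseval's identity gives $2L_c(h_B)=\|g\|_\mu^2=\int_B\rho_\infty^{-1}dy$.

As $\mu$ has full support, $\cH_0=\cH$. If $L_c(x)$ were finite, \eqref{eq:riesz} would
provide $g\in L^2(\mu)$ with $f(x)=\int fg\,d\mu$ for all $f\in\cH$, hence for all
$f\in C_0(\RR^d)$. This is impossible because $\mu$ has no atoms. Both limits now
follow from Theorem~\ref{thm:main}(iii). Finally, if the law of $x_1$ has a density,
the law of $(x_i)_{i\ge1}$ is absolutely continuous with respect to the stationary one.
\end{proof}

Thus $|B|/(2L_{c,m}^{\lambda_m}(h_B))$ converges to the harmonic mean of the invariant
density over $B$, which tends to $\rho_\infty(x)$ as $B$ shrinks to $x$. The second
limit explains why we average the target: for these kernels, a single state has
infinite kernel energy.

\section{Conclusion}
For every rate of $\beta$-mixing, we have found a necessary and sufficient condition on
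the regularization under which the kernel controllability energy estimator is almost
surely consistent throughout the class. The result needs only one trajectory and a
bounded kernel, and it allows gramians of infinite rank.

As in~\cite{BH}, the limit is the energy defined by the gramian in the RKHS. We have
not addressed its relation to the minimum input energy of the underlying deterministic
control system. We also do not know whether the threshold is the same under the weaker
assumption of strong mixing.

\begin{thebibliography}{99}
\bibitem{Berbee} H.~C.~P. Berbee, \emph{Random Walks with Stationary Increments and
Renewal Theory}, Mathematical Centre Tracts 112, Amsterdam, 1979.
\bibitem{BH} J.~Bouvrie and B.~Hamzi, Kernel methods for the approximation of some key
quantities of nonlinear systems, arXiv:1204.0563.
\bibitem{DRT} E.~De~Vito, L.~Rosasco and A.~Toigo, Learning sets with separating
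kernels, arXiv:1204.3573.
\bibitem{HW} D.~A. Hirshberg and S.~Wager, Augmented minimax linear estimation,
\emph{Ann. Statist.} 49 (2021); arXiv:1712.00038.
\bibitem{KBVR} O.~Kachaiev, L.~Brogat-Motte, S.~Villa and L.~Rosasco, Markov chain
convergence in kernel-induced geometry, arXiv:2610.13916.
\bibitem{MKSK} M.~Mollenhauer, S.~Klus, C.~Sch\"utte and P.~Koltai, Kernel
autocovariance operators of stationary processes: estimation and convergence,
\emph{J. Mach. Learn. Res.} 23 (2022).
\bibitem{MR} J.~Mourtada and L.~Rosasco, An elementary analysis of ridge regression
with random design, \emph{C. R. Math.} 360 (2022).
\bibitem{PBV} E.~Pauwels, F.~Bach and J.-P. Vert, Relating leverage scores and density
using regularized Christoffel functions, \emph{NeurIPS} 2018; arXiv:1805.07943.
\bibitem{Rio} E.~Rio, \emph{Asymptotic Theory of Weakly Dependent Random Processes},
Springer, 2017.
\bibitem{RCR} A.~Rudi, R.~Camoriano and L.~Rosasco, Less is more: Nystr\"om
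computational regularization, \emph{NeurIPS} 2015.
\bibitem{SZ} S.~Smale and D.-X. Zhou, Learning theory estimates via integral operators
and their approximations, \emph{Constr. Approx.} 26 (2007).
\bibitem{SHS} I.~Steinwart, D.~Hush and C.~Scovel, Learning from dependent
observations, \emph{J. Multivariate Anal.} 100 (2009).
\end{thebibliography}

\end{document}
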